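# How Fast Can ALSO Be? Sharp Condition-Number Exponents for Full-Batch Non-Convex DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALSO optimizer (Feoktistov et al., 2025) solves KL-regularized Distributionally Robust Optimization (DRO) by combining Adam, negative momentum and mirror ascent. Its non-convex iteration bound grows as $\lambda^{-4}$, where $\lambda$ is the regularization weight. We determine how far this can be improved with exact gradients, weights on the full simplex, no weight decay, and hyperparameters held fixed as the accuracy $\varepsilon$ tends to zero. Let the losses be $L$-smooth and $K$-Lipschitz, let $\Delta$ bound the initial losses and $-\inf\Phi$ for the robust objective $\Phi$, and let $\kappa=K^2/(\lambda L)$ be large. If Adam's momentum is at most $\beta$, the best tuning needs

$$\Theta\Big(\min\big\{\kappa^{3/5},\ \max\{\kappa^{1/2},(1-\beta)\kappa\}\big\}\,\frac{L\Delta}{\varepsilon^2}\Big)$$

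iterations in the worst case to visit an $\varepsilon$-stationary point. Thus the optimal exponent is $3/5$ under any fixed momentum cap, and no such tuning beats $1/2$. The lower bound uses three groups in three dimensions and comes from a resonance between the parameters and the weights.

## 1 Introduction

KL-regularized DRO trains a model against an adversarial weighting of $c$ group losses:

$$\min_{\theta\in\mathbb R^d}\Phi(\theta),\qquad \Phi(\theta):=\max_{\pi}\Big\{h(\theta,\pi):=\sum_{i=1}^c\pi_iF_i(\theta)-\lambda\,\mathrm{KL}[\pi\|\hat\pi]\Big\}.\tag{1}$$

Here $\pi$ ranges over the probability simplex and $\hat\pi$ is a positive prior. Feoktistov et al. (2025) proposed ALSO for this problem. For non-convex losses they bound the number of iterations needed for $\|\nabla\Phi(\theta)\|\le\varepsilon$ by $O(\lambda^{-4}\varepsilon^{-2})$, with the other constants fixed. Two questions remain.

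- **The price of robustness.** Small $\lambda$ is what separates (1) from ordinary training. General minimax lower bounds grow only as the square root of the condition number, and their hard instances are not of the form (1).
- **The role of the two momenta.** Negative momentum helps in the experiments of that paper, but the recursion analyzed in its non-convex proof omits it. The theorem also requires Adam's momentum to be nearly zero.

We study both questions for the full-batch method, with hyperparameters independent of $\varepsilon$ and with $\kappa=K^2/(\lambda L)$ above an absolute constant. Put

$$\Gamma_*(\kappa,\beta):=\min\big\{\kappa^{3/5},\ \max\{\kappa^{1/2},(1-\beta)\kappa\}\big\}.$$

Our contributions, under the assumptions of Section 3, are as follows.

- **Lower bound.** With Adam momentum $\beta$, every choice of the remaining hyperparameters needs $\Omega(\Gamma_*(\kappa,\beta)L\Delta/\varepsilon^2)$ iterations for small $\varepsilon$ (Theorem 1).
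- **Insufficient negative momentum.** If the negative momentum $\alpha$ satisfies $2\alpha(1-\beta)<1$, the lower bound is linear in $\kappa$, with a constant depending on $\alpha,\beta$ (Theorem 2).
- **Matching rates.** Two explicit tunings attain $\Gamma_*$ under every cap on Adam's momentum, with no dependence on $c$ or $d$ (Theorem 3 and Corollary 4).

## 2 Background

Problem (1) is nonconvex-strongly-concave. In the general Euclidean class, the condition number $\bar\kappa$ is the ratio of joint smoothness to strong concavity. Gradient descent-ascent needs $O(\bar\kappa^2\varepsilon^{-2})$ iterations there (Lin et al., 2020a).

The closest earlier analysis is that of Mahdavinia et al. (2022). They prove the same upper bound for optimistic and extragradient methods, and a stepsize-independent lower bound $\Omega(\bar\kappa\varepsilon^{-2})$ for all three methods. Those results show no gain from optimism. They concern Euclidean updates on the general class, whereas (1) is linear in $\pi$ apart from a regularizer that the mirror step handles exactly.

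The oracle complexity of the general class has exponent $1/2$ (Li et al., 2021; Zhang et al., 2021). It is attained by proximal outer loops, up to logarithms (Lin et al., 2020b), and by a single loop with a moving center (Zhang, Xu and So, 2026). Our exponent $3/5$ is larger. It describes the dynamics of ALSO and is not an oracle lower bound.

## 3 Problem Statement

**Assumption 1.** Each $F_i:\mathbb R^d\to\mathbb R$ is $K$-Lipschitz and $L$-smooth.

**Assumption 2.** We have $|F_i(\theta^0)|\le\Delta$ for all $i$, and $\inf\Phi\ge-\Delta$.

Let $F=(F_1,\dots,F_c)$ and $S(z)=\lambda\log\sum_i\hat\pi_ie^{z_i/\lambda}$. Then $\Phi=S\circ F$ is $(1+\kappa)L$-smooth, where $\kappa=K^2/(\lambda L)$.

**Algorithm 1 (full-batch ALSO).** Set $z^0=0$, and let all quantities with negative time index be zero. For $t=0,1,\dots$:

$$\begin{aligned}
&\pi^t=\nabla S(z^t),\qquad p^t=F(\theta^t),\qquad g^t=\textstyle\sum_i\pi_i^t\nabla F_i(\theta^t),\\
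&\hat g^t=(1+\alpha)g^t-\alpha g^{t-1},\qquad \hat p^t=(1+\alpha)p^t-\alpha p^{t-1},\\
&m^t=\beta m^{t-1}+(1-\beta)\hat g^t,\qquad v^t=\beta_2v^{t-1}+(1-\beta_2)(\hat g^t)^2,\\
&\theta^{t+1}=\theta^t-\frac{\eta\,m^t}{1+\varsigma\sqrt{v^t}},\qquad z^{t+1}=(1-\delta)z^t+\delta\hat p^t.
\end{aligned}$$

Squares, roots and divisions are coordinate-wise. A *tuning* is a choice of $\eta>0$, $\delta\in(0,1]$, $\alpha,\varsigma\ge0$ and $\beta,\beta_2\in[0,1)$. It may depend on $L,K,\lambda,\Delta$, but not on $\varepsilon$.

This is Option I of ALSO with $\tau=0$, under the substitutions

$$\delta=\lambda\hat\gamma_\pi,\qquad \eta=\gamma_\theta/\varepsilon_{\rm Adam},\qquad \varsigma=1/\varepsilon_{\rm Adam}.$$

As in the appendix of Feoktistov et al., the weights take an ascent step and Adam has no bias correction. We include the limiting values $\delta=1$ (that is, $\gamma_\pi=\infty$) and $\varsigma=0$ (no adaptivity). The case $\beta=\varsigma=0$ is their Optimistic Mirror-Prox with two stepsizes.

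**Definition.** For a given tuning, $\mathcal T_\varepsilon$ is the supremum of $\inf\{t:\|\nabla\Phi(\theta^t)\|\le\varepsilon\}$ over all $c,d,\hat\pi$ and all instances satisfying Assumptions 1 and 2.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\kappa_0$ is a sufficiently large absolute constant.

## 4 Lower Bounds for ALSO

**Theorem 1.** Let $\kappa\ge\kappa_0$. For every tuning there is $\varepsilon_0>0$, depending on the tuning and on $L,K,\lambda,\Delta$, such that

$$\mathcal T_\varepsilon\gtrsim\Gamma_*(\kappa,\beta)\,\frac{L\Delta}{\varepsilon^2}\qquad\text{for all }\varepsilon\le\varepsilon_0.$$

The hard instances have $c=d=3$ and uniform $\hat\pi$, and the weights start at the exact maximizer in (1).

**Theorem 2.** Fix $\alpha,\beta$ with $2\alpha(1-\beta)<1$. There is $c_{\alpha,\beta}>0$ such that every tuning with these values has $\mathcal T_\varepsilon\ge c_{\alpha,\beta}\,\kappa L\Delta/\varepsilon^2$ for all sufficiently small $\varepsilon$.

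Both theorems are proved in Appendix A.

**Discussion.** The hard instance makes the iterates follow a helix. Its axis slopes very gently, so the objective decreases slowly. A small rotating perturbation of the gradient drives the coupled motion of $\theta$ and $\pi$ at resonance. The weights then lag behind the maximizer, which keeps $\|\nabla\Phi(\theta^t)\|$ above $\varepsilon$ at every iterate.

An informal calculation explains the exponent when $\alpha=1$ and $\beta=0$. Stability requires $\eta L\kappa\delta\lesssim1$. Resonance makes the gradient larger than the slope by a factor $\eta L\delta^{-3/2}$. In units of $L\Delta/\varepsilon^2$, the iteration count is therefore

$$(\eta L)^{-1}\max\{1,\ (\eta L)^2\delta^{-3}\}.$$

Subject to stability, this is smallest at $\delta\asymp\kappa^{-2/5}$ and $\eta L\asymp\kappa^{-3/5}$.

Theorem 2 covers descent-ascent ($\alpha=0$). It also covers the recommended value $\alpha=1$ combined with Adam's customary $\beta=0.9$.

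## 5 Matching Convergence Rates

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, and let $\kappa\ge\kappa_0$. Choose either

- **(A) slow weights:** $\rho=\kappa^{-2/5}$, $\delta=\rho$, $\beta=0$; or
- **(B) long momentum:** $\rho\in[\kappa^{-1/2},\kappa^{-2/5}]$, $\delta=1$, $\beta=1-\rho$.

Set $\alpha=1$ and $\eta=c_0/(\kappa\rho L)$, and take any $\beta_2\in[0,1)$ and $\varsigma\in[0,c_0\rho/K]$. Then for every $T\ge1$,

$$\frac1T\sum_{t<T}\|\nabla\Phi(\theta^t)\|\lesssim\sqrt{\frac{\kappa\rho L\Delta}{T}}+\frac{C'}{T},$$

where $C'$ depends only on $L,K,\lambda,\Delta,\rho$. In particular, $\mathcal T_\varepsilon\lesssim\kappa\rho L\Delta/\varepsilon^2+C'/\varepsilon$.

The proof is in Appendix B.

**Corollary 4.** For $\kappa\ge\kappa_0$ and $\bar\beta\in[0,1)$,

$$\inf_{\text{tunings with }\beta\le\bar\beta}\ \limsup_{\varepsilon\to0}\frac{\varepsilon^2\,\mathcal T_\varepsilon}{L\Delta}\asymp\Gamma_*(\kappa,\bar\beta).$$

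*Proof.* Theorem 1 gives the lower bound, since $\Gamma_*$ is nonincreasing in $\beta$. If $1-\bar\beta\ge\kappa^{-2/5}$, use (A). Otherwise use (B) with $\rho=\max\{1-\bar\beta,\kappa^{-1/2}\}$. In both cases $\kappa\rho=\Gamma_*(\kappa,\bar\beta)$. ∎

**Discussion.** For fixed $L$ and $K$, the factor $\lambda^{-4}$ in the leading term improves to $\lambda^{-3/5}$ without Adam's momentum. By Theorem 2, negative momentum is necessary for this improvement. Adam's momentum gives no further gain in order until its memory $1/(1-\beta)$ exceeds $\kappa^{2/5}$. The gain stops at $\lambda^{-1/2}$, when the memory reaches $\kappa^{1/2}$.

## 6 Limitations

Our results concern exact gradients, the full simplex and $\tau=0$. They do not address batch sizes. The lower bounds apply to the iterates themselves, not to averaged or post-processed outputs.

The lower bounds also do not cover schedules or $\varepsilon$-dependent hyperparameters, including the choice of $\beta_1,\beta_2$ in the theorem of Feoktistov et al. In particular, $\varepsilon$ must be small relative to Adam's stabilizer. The upper bound uses a large stabilizer, and we have not optimized $C'$.

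## 7 Related Work

**Minimax complexity.** Li et al. (2026) prove algorithm-specific lower bounds for perturbed descent-ascent on nonconvex-concave problems. Ha (2026) shows that stochastic descent-ascent is suboptimal on nonconvex-PŁ games. Zhang, Wu and Yang (2026) and Zhou (2026) prove stochastic oracle lower bounds for the general strongly concave class.

**Techniques.** The control-theoretic view of first-order methods follows Lessard et al. (2016). Prescribing a trajectory and then interpolating an objective appears in Drori and Shamir (2020). Goujaud et al. (2023) use rotating planar trajectories against the heavy-ball method.

Our first potential contains the usual correction term for optimistic methods (Malitsky and Tam, 2020). It is evaluated at a moving average of the iterates. Zhang et al. (2020) use such an average as a proximal center in their algorithm, while here it appears only in the analysis. The similarity between (A) and (B) echoes the link between primal-dual and accelerated methods in Lan and Zhou (2018).

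## 8 Conclusion

For full-batch ALSO with fixed hyperparameters and large $\kappa$, we have determined the best leading-order iteration complexity under every cap on Adam's momentum. Resonance limits the exponent to $3/5$ unless that momentum approaches one. The corresponding question for mini-batches remains open.

## Appendix A. Proofs of the Lower Bounds

### A.1 Definitions

Sequences vanish at negative times, and $B$ is the backward shift: $(Bx)^t=x^{t-1}$. A *filter* is a power series in $B$. Put

$$\bar\eta=\eta L,\qquad\bar\alpha=1+\alpha,\qquad n_\theta=\frac{\beta}{1-\beta},\qquad n_\pi=\frac{1-\delta}{\delta}.$$

Let $n_+$ and $n_-$ be the larger and the smaller of $n_\theta,n_\pi$. For $\vartheta\in(0,\pi]$ and $a>0$, let $s=1-e^{-i\vartheta}$ and

$$W=\frac{(1-s)(1+\alpha s)}{1+n_\pi s},\qquad Z=\frac{s(1+n_\theta s)(1+n_\pi s)}{(1-s)^2(1+\alpha s)^2},\qquad D=W\Big(a+\frac Z{\bar\eta}\Big).$$

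We use the following form of the $C^{1,1}$ extension theorem.

**Fact (Whitney, 1934; Glaeser, 1958).** There is an absolute constant $C_W\ge1$ with the following property. Suppose finitely many triples $(\theta^t,G_t,q^t)\in\mathbb R^3\times\mathbb R\times\mathbb R^3$ satisfy, for all $t,t'$,

$$\|q^{t'}-q^t\|\le M\|\theta^{t'}-\theta^t\|,\qquad |G_{t'}-G_t-\langle q^t,\theta^{t'}-\theta^t\rangle|\le M\|\theta^{t'}-\theta^t\|^2.$$

Then some $C_WM$-smooth function on $\mathbb R^3$ has value $G_t$ and gradient $q^t$ at each $\theta^t$.

Set $C_1=36C_W$. Call $\Gamma>0$ *admissible* if $\mathcal T_\varepsilon\ge\Gamma L\Delta/(4C_1^2\varepsilon^2)$ for all sufficiently small $\varepsilon$.

### A.2 Auxiliary lemma

**Lemma 5.** Call $\vartheta\in(0,\pi)$ a *crossing* if $Z(\vartheta)$ is real and negative.

1. There is a crossing with $|Z|\le2(1+3n_+/\bar\alpha)(1+3n_-/\bar\alpha)$.
2. If $n_-\ge256\bar\alpha$, there is a crossing with $|Z|\le34$.
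3. If $2\alpha<1+n_\theta$, there is a crossing with $|Z|\le C_{\alpha,\beta}$, a constant depending only on $\alpha,\beta$.
4. Suppose $n_-\le256\bar\alpha$ and $\xi:=\sqrt{\bar\alpha/n_+}\le1$. At $\vartheta=\xi/\bar\alpha$,
$$|s|\asymp\xi/\bar\alpha,\qquad|Z|\asymp1/\bar\alpha,\qquad\big|Z+|Z|\big|\lesssim\xi|Z|,\qquad|W|\lesssim1.$$
If also $n_\pi=n_+$, then $|W|\lesssim\xi$.

*Proof.* We have $|s|=2\sin(\vartheta/2)$ and $\arg s=(\pi-\vartheta)/2$. For $k\ge0$,

$$\max\{1,k|s|\}\le|1+ks|\le1+k|s|.\tag{2}$$

Let $\phi_k=\arg(1+ks)\in[0,\pi/2)$. It increases with $k$, and

$$\cot\phi_k=\frac1{k\sin\vartheta}+\tan\frac\vartheta2\qquad(k>0,\ \vartheta<\pi).$$

For $\vartheta\le1$ this gives

$$\tfrac14\min\{k\vartheta,1\}\le\phi_k\le k\vartheta,\qquad\phi_k\ge\frac{\pi-\vartheta}2-\frac2{k\vartheta}.$$

A continuous argument of $Z$ is

$$\chi(\vartheta)=\frac\pi2+\frac{3\vartheta}2+\phi_{n_+}+\phi_{n_-}-2\phi_\alpha,$$

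with $\chi(0+)=\pi/2$ and $\chi(\pi)=2\pi$. For $\vartheta\le1$,

$$\chi-\pi\ge\vartheta+\phi_{n_-}-\frac2{n_+\vartheta}-2\alpha\vartheta,\qquad|Z|\le\vartheta(1+n_+\vartheta)(1+n_-\vartheta).\tag{3}$$

*Part 1.* A crossing exists by continuity. By (2), $\bar\alpha|s|\le3|1+\alpha s|$, so $|1+ks|/|1+\alpha s|\le1+3k/\bar\alpha$. The stated bound therefore holds at every $\vartheta$.

*Part 2.* Let $\vartheta_1=16/\sqrt{n_+n_-}\le1$ and $\psi=\sqrt{n_-/n_+}$. At $\vartheta_1$ we have $\phi_{n_-}\ge\psi/4$, and each negative term in (3) is at most $\psi/8$ in size. Hence there is a crossing below $\vartheta_1$. At that crossing, $|Z|\le17(\vartheta_1+256/n_-)\le34$.

*Part 3.* Let $k^2=4/(1+n_\theta-2\alpha)$ and $\vartheta_1=k/\sqrt{n_\pi}$. As $n_\pi\to\infty$ we have $\phi_{n_\theta}(\vartheta_1)=(n_\theta+o(1))\vartheta_1$, so (3) gives

$$\chi(\vartheta_1)-\pi\ge(2/k^2-o(1))\vartheta_1>0.$$

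Thus, for $n_\pi$ above a threshold depending on $\alpha,\beta$, there is a crossing with $|Z|\le(1+k^2)(1+n_\theta)$. Below the threshold, use part 1.

*Part 4.* Here $n_+\vartheta=1/\xi$, $n_-\vartheta\le256\xi$ and $\bar\alpha\vartheta=\xi$. By (2), $|1+n_+s|\asymp1/\xi$ and $|1+n_-s|\asymp|1+\alpha s|\asymp1$. This proves the claims about $|Z|$ and $|W|$. Finally, $-4\xi\le\chi-\pi\le258\xi$, and $\big|Z+|Z|\big|\le|Z|\,|\chi-\pi|$. ∎

### A.3 Main lemma

**Lemma 6.**

1. The number $\Gamma=1/\bar\eta$ is admissible.
2. Let $0<a\le\kappa/8$ and $\vartheta\in(0,\pi)$ satisfy $|D|\le a/2$. Then $\Gamma$ is admissible whenever
$$\mathcal C:=\frac{|s|^2(|D|+|D|^2)}{a^2\bar\eta}+\frac{|s||D|}{a^2}\le\frac1\Gamma.$$

In particular, if some crossing has $|Z|\le\kappa\bar\eta/8$, then $a=|Z|/\bar\eta$ gives $D=0$, and every $\Gamma$ is admissible.

*Proof.* We prove part 2 first. Constants in $O(\cdot)$ may depend on all fixed parameters, including $a,\vartheta,\Gamma$, but not on $\varepsilon$ or $t$.

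**Step 1: the losses.** Write $\theta=(x,w)\in\mathbb R\times\mathbb C$ and $\theta^0=0$. Let $e_1,e_2,e_3$ be the cube roots of unity and let $\hat\pi$ be uniform. For a function $G$ constructed below, set

$$F_i(\theta)=G(\theta)+\sqrt{2\lambda aL}\,\langle e_i,w\rangle.$$

The linear term is $K/2$-Lipschitz because $a\le\kappa/8$. We have $\Phi=G+\Xi(w)$, where $\Xi$ is $S$ applied to the three linear terms. Jensen's inequality and Taylor expansion give

$$\Xi\ge0,\qquad\nabla\Xi(w)=aLw+O(|w|^2).$$

The algorithm computes $z=\mathcal Wp$, where

$$\mathcal W=\frac{\delta B(1+\alpha-\alpha B)}{1-(1-\delta)B}.$$

This filter equals $W$ at $B=e^{-i\vartheta}$. The common term $G$ does not affect the weights, so

$$g^t=\nabla G(\theta^t)+\big(0,\ \nabla\Xi((\mathcal Ww)^t)\big).\tag{4}$$

**Step 2: the rotating coordinates.** Let $t_0=\lceil1/\varepsilon\rceil$ and $r=4\varepsilon/(aL)$. Prescribe

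$$w^t=r\min\{1,(t/t_0-1)_+\}\,e^{i\vartheta t}.$$

The amplitude changes by $O(\varepsilon^2)$ per step. Hence every fixed filter $\Psi$ with geometrically decaying coefficients satisfies

$$(\Psi w)^t=\Psi(e^{-i\vartheta})w^t+O(\varepsilon^2).\tag{5}$$

We now find gradients that make Adam follow this path. In each real coordinate of $w$ we must solve, for $\hat g^t$,

$$\beta m^{t-1}+(1-\beta)\hat g^t=-\Big(1+\varsigma\sqrt{\beta_2v^{t-1}+(1-\beta_2)(\hat g^t)^2}\Big)\frac{w^{t+1}-w^t}\eta.$$

Let $H=8r/(\eta(1-\beta))$, and take $\varepsilon$ so small that $\varsigma H\le1$. Assume inductively that $|m^{t-1}|\le4r/\eta$ and $v^{t-1}\le H^2$. For $\hat g^t\in[-H,H]$, the right side lies in $[-4r/\eta,4r/\eta]$. The left side is at most $-4r/\eta$ at $-H$ and at least $4r/\eta$ at $H$. So a solution exists, and the induction continues.

It follows that $m_w^t=-(w^{t+1}-w^t)/\eta+O(\varepsilon^2)$. The corresponding gradient sequence is

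$$g_w=\frac{1+n_\theta(1-B)}{1+\alpha-\alpha B}\,m_w.$$

By (5), $g_w^t=-(ZW/\eta)w^t+O(\varepsilon^2)$. In view of (4), define

$$\psi^t:=g_w^t-\nabla\Xi((\mathcal Ww)^t)=-LDw^t+O(\varepsilon^2).\tag{6}$$

**Step 3: the axis.** Let

$$b=\frac{C_1\varepsilon}{\sqrt{\bar\eta\Gamma}},\qquad b_0=\max\Big\{2\varepsilon,\frac b{1-\beta}\Big\}.$$

Set $b_t=b_0$ for $0\le t\le2t_0$ and $b_t=b$ for $t\ge3t_0$, and interpolate linearly in between. Define $x^t$ by feeding $g_x^t=-b_t$ to the algorithm.

Then $-\hat g_x^0=\bar\alpha b_0$ and $-\hat g_x^t=b_t+O(\varepsilon^2)$ for $t\ge1$. Since $(1-\beta)b_0\ge b$ and $b_t\ge b$, we get $-m_x^t\ge b-O(\varepsilon^2)$ for all $t$. Adam's denominator is $1+O(\varepsilon)$. Thus, for small $\varepsilon$,

$$x^{t+1}-x^t=\eta b_t+O(\varepsilon\beta^t+\varepsilon^2),\qquad x^{t+1}-x^t\ge\ell:=\eta b/2.\tag{7}$$

**Step 4: interpolation.** Let $T=\lfloor\Gamma L\Delta/(4C_1^2\varepsilon^2)\rfloor$. For $t\le T$ put

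$$\theta^t=(x^t,w^t),\qquad q^t=(-b_t,\psi^t),\qquad G_t=\sum_{j<t}\langle q^j,\theta^{j+1}-\theta^j\rangle.$$

Let $\sigma=r|s|$. The hypothesis $\mathcal C\le1/\Gamma$ gives

$$\sigma^2(|D|+|D|^2)\le\frac{64\ell^2}{C_1^2},\qquad L|D|r\sigma\le\frac{16\varepsilon^2}{L\Gamma}.\tag{8}$$

In one step, $w^t$ changes by at most $\sigma+O(\varepsilon^2)$, $\psi^t$ by at most $L|D|\sigma+O(\varepsilon^2)$, and $b_t$ by $O(\varepsilon^2)$.

Let $|t-t'|=k$. Then $\|\theta^{t'}-\theta^t\|\ge k\ell$ by (7), and $\|q^{t'}-q^t\|\le9kL\ell/C_1$ by (8). Summing $\langle q^j-q^t,\theta^{j+1}-\theta^j\rangle$ over the $k$ steps between $t$ and $t'$ gives

$$|G_{t'}-G_t-\langle q^t,\theta^{t'}-\theta^t\rangle|\le k^2\big(L|D|\sigma^2+O(\varepsilon^3)\big)\le\frac{65L}{C_1^2}k^2\ell^2.$$

The extension theorem with $M=9L/C_1$ provides an $L/4$-smooth interpolant $\tilde G$.

The first $3t_0$ steps change $G_t$ by $O(\varepsilon)$ in total. Hence (6)–(8) give, for $t\le T$,

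$$G_t\ge-T\big(\eta b^2+L|D|r\sigma+O(\varepsilon^3)\big)-O(\varepsilon)\ge-\Delta/2-O(\varepsilon).$$

**Step 5: global bounds.** Let $\Pi$ be the coordinate-wise map that is the identity on $[0,x^T]\times[-r,r]^2$ and whose coordinate derivatives fall linearly from $1$ to $0$ over distance $\sqrt\varepsilon$ outside this box.

For small $\varepsilon$, every point in the range of $\Pi$ lies within $\sqrt\varepsilon$ of some $\theta^t$. On that range,

$$\|\nabla\tilde G\|\le L\sqrt\varepsilon/2,\qquad\tilde G\ge-\Delta/2-O(\varepsilon).$$

Set $G=\tilde G\circ\Pi$. Its smoothness constant is at most $L/4+L/2$. For small $\varepsilon$ it is $K/2$-Lipschitz and at least $-\Delta$. Also $F_i(\theta^0)=0$. So Assumptions 1 and 2 hold, and $\hat\pi$ is the maximizer at $\theta^0$.

By (4), (6) and induction, the algorithm generates exactly $\theta^0,\dots,\theta^T$. For $t\le2t_0$, we have $|\partial_x\Phi(\theta^t)|=b_0\ge2\varepsilon$. For $2t_0\le t\le T$,

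$$|\nabla_w\Phi(\theta^t)|=|L(a-D)w^t|+O(\varepsilon^2)\ge2\varepsilon-O(\varepsilon^2)>\varepsilon.$$

This proves part 2. For part 1, repeat the construction with $r=0$, any $a\in(0,\kappa/8]$ and $\Gamma=1/\bar\eta$. Then (8) is trivial, and $|\partial_x\Phi(\theta^t)|\ge b=C_1\varepsilon$ for all $t\le T$. ∎

### A.4 Main theorems

*Proof of Theorem 1.* If $\bar\eta\le\kappa^{-3/5}$, apply Lemma 6(1). Assume therefore that $\bar\eta>\kappa^{-3/5}$, so $\kappa\bar\eta>\kappa^{2/5}$ is large. By Lemma 6, we may also assume that every crossing has $|Z|>\kappa\bar\eta/8$.

Lemma 5(2) now gives $n_-<256\bar\alpha$. Lemma 5(1) then gives

$$\xi^2=\bar\alpha/n_+\lesssim(\kappa\bar\eta)^{-1}.\tag{9}$$

Take $\vartheta$ from Lemma 5(4), and set $a=|Z|/\bar\eta$ and $\varrho=|D|/a$. Then $a\lesssim\kappa^{3/5}$ and $\varrho\lesssim\xi|W|$. For large $\kappa_0$, the conditions $a\le\kappa/8$ and $\varrho\le1/2$ hold. Moreover,

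$$\mathcal C=\frac{|s|^2\varrho}{|Z|}+\frac{|s|^2\varrho^2}{\bar\eta}+\frac{\bar\eta|s|\varrho}{|Z|}\lesssim\xi^2\varrho+\frac{\xi^2\varrho^2}{\bar\eta}+\bar\eta\xi\varrho.$$

*Case $n_+=n_\pi$.* Here $\varrho\lesssim\xi^2$. By (9),

$$\mathcal C\lesssim(\kappa\bar\eta)^{-2}+\kappa^{-3}\bar\eta^{-4}+\kappa^{-3/2}\bar\eta^{-1/2}\lesssim\kappa^{-3/5}.$$

So some $\Gamma\gtrsim\kappa^{3/5}$ is admissible.

*Case $n_+=n_\theta$.* By (9), the admissible number $1/\bar\eta$ satisfies

$$1/\bar\eta\gtrsim\kappa/n_\theta\ge(1-\beta)\kappa.$$

If $\bar\eta\le\kappa^{-1/2}$, it is also at least $\kappa^{1/2}$. Otherwise $\varrho\lesssim\xi$ and (9) give

$$\mathcal C\lesssim(\kappa\bar\eta)^{-3/2}+\kappa^{-2}\bar\eta^{-3}+\kappa^{-1}\lesssim\kappa^{-1/2}.$$

Either way, some $\Gamma\gtrsim\max\{\kappa^{1/2},(1-\beta)\kappa\}$ is admissible. ∎

*Proof of Theorem 2.* The hypothesis says $2\alpha<1+n_\theta$. If $\kappa\bar\eta\ge8C_{\alpha,\beta}$, every $\Gamma$ is admissible by Lemmas 5(3) and 6. Otherwise $1/\bar\eta>\kappa/(8C_{\alpha,\beta})$, and Lemma 6(1) applies. ∎

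## Appendix B. Proof of Theorem 3

### B.1 Definitions

We choose $c_0$ small, and then $\kappa_0$ so large that $\rho\le c_0$. Until the last line of the proof, absolute constants $C$ and those hidden in $\lesssim$ do not depend on $c_0$. Constants $C'$ may depend on $L,K,\lambda,\Delta,\rho$. Both tunings satisfy

$$\eta L\kappa\rho=c_0,\qquad\eta L\le c_0\rho,\qquad\kappa\eta^2L^2\le c_0^2.\tag{10}$$

Write $\dot x^t=x^t-x^{t-1}$. Let $u^0=0$ and $u^t=\theta^t-\theta^{t-1}$ for $t\ge1$. We measure $p$ and $z$ in $\ell_\infty$, weights in $\ell_1$, and vectors in $\mathbb R^d$ in $\ell_2$. For $t\ge1$,

$$\|\dot g^t\|\le L\|u^t\|+K\|\dot\pi^t\|,\qquad\|\dot p^t\|\le K\|u^t\|,\qquad\|u^t\|\le3\eta K.\tag{11}$$

Smoothness gives $\|\nabla\Phi(\theta^0)\|^2\le4(1+\kappa)L\Delta$. The maximizer $\pi^*$ at $\theta^0$ satisfies $\lambda\mathrm{KL}[\pi^*\|\hat\pi]\le2\Delta$. By Pinsker's inequality,

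$$\|g^0\|^2\le2\|\nabla\Phi(\theta^0)\|^2+2K^2\|\pi^*-\hat\pi\|^2\le24\kappa L\Delta.\tag{12}$$

Since $\lambda\log(\pi^t/\hat\pi)$ differs from $z^t$ by a constant vector,

$$h(\theta^t,\pi)-h(\theta^t,\pi^t)=\langle p^t-z^t,\pi-\pi^t\rangle-\lambda\mathrm{KL}[\pi\|\pi^t].\tag{13}$$

The parameter update can be written as

$$u^{t+1}-\beta u^t=-\eta(1-\beta)(\hat g^t+y^t),\qquad y^t:=\frac{\varsigma\big(\sqrt{v^t}\,u^{t+1}-\beta\sqrt{v^{t-1}}\,u^t\big)}{\eta(1-\beta)}.\tag{14}$$

Each coordinate of $v^t$ is at most $9K^2$. Thus $\|y^t\|\le3c_0\rho\|u^{t+1}\|/\eta$ in (A), and $\|y^t\|\le3c_0(\|u^{t+1}\|+\|u^t\|)/\eta$ in (B).

Finally, define the filters

$$N=2-B,\qquad Q=1-(1-\rho/2)B,\qquad Q_\rho=1-(1-\rho)B,\qquad Q_\delta=1-(1-\delta)B.$$

### B.2 Auxiliary lemmas

**Lemma 7.** Under (A),

$$\sum_t\|u^t\|^2\lesssim\frac{\eta\Delta}\rho,\qquad\sum_t\|(Q^{-1}u)^t\|^2\lesssim\frac{\eta\Delta}{\rho^2}.$$

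*Proof.* Let $\gamma=\rho/(\lambda(1-\rho))$ and $\nu=\rho/(2-\rho)$. Then $\nu\le\gamma\lambda/2$, $\eta\gamma K^2\le2c_0$, and

$$z^{t+1}-z^t=\gamma\lambda(\hat p^t-z^{t+1}).$$

Define

$$E_t(\theta,\pi)=\frac{\|\theta-\theta^t\|^2}{2\eta}+\frac{\mathrm{KL}[\pi\|\pi^t]}\gamma+\langle\dot g^t,\theta-\theta^t\rangle-\langle\dot p^t,\pi-\pi^t\rangle,\qquad H_t=h+\nu E_t.$$

For $t\ge1$ let

$$M_t=\frac{\|u^t\|^2}{2\eta}+\frac{\mathrm{KL}[\pi^t\|\pi^{t-1}]}\gamma,\qquad R_t=\eta\|\dot g^t\|^2+\gamma\|\dot p^t\|^2,$$

and let $R_0=\eta\|g^0\|^2+2\Delta$. By (10)–(12) and Pinsker's inequality, $R_t\le Cc_0M_t$ for $t\ge1$, and $\nu R_0\lesssim\Delta$.

Write $t'=t+1$. The three-point identities for the two updates give

$$E_{t'}=E_t-M_{t'}-\langle\dot g^t,u^{t'}\rangle+\langle\dot p^t,\dot\pi^{t'}\rangle+\langle g^{t'}+y^t,\theta-\theta^{t'}\rangle-\langle p^{t'}-z^{t'},\pi-\pi^{t'}\rangle.$$

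By Young's and Pinsker's inequalities, the first two inner products total at most $M_{t'}/2+R_t$. When $t=0$, here and below, we instead bound the pairing of $p^0$ with a difference of weights by $2\Delta$. Smoothness and (13) now give

$$\begin{aligned}
E_{t'}\le{}&E_t-\tfrac12M_{t'}+R_t+h(\theta,\pi^{t'})-h(\theta^{t'},\pi)-\lambda\mathrm{KL}[\pi\|\pi^{t'}]\\
&+\tfrac L2\|\theta-\theta^{t'}\|^2+\langle y^t,\theta-\theta^{t'}\rangle.
\end{aligned}\tag{15}$$

The second line is at most $Cc_0(\nu/\eta)(\|\theta-\theta^t\|^2+\|u^{t'}\|^2)$. Young's and Pinsker's inequalities, with $\nu/\gamma\le\lambda/2$, also give

$$\begin{aligned}
H_{t'}(\theta^{t'},\pi)&\le h(\theta^{t'},\pi)+\lambda\mathrm{KL}[\pi\|\pi^{t'}]+\nu R_{t'},\\
H_t(\theta,\pi)&\ge h(\theta,\pi)+\frac\nu{4\eta}\|\theta-\theta^t\|^2-\nu R_t.
\end{aligned}\tag{16}$$

Multiply (15) by $\nu$ and add $h(\theta,\pi)$. Then apply (16), using its second inequality at $\pi^{t'}$. For small $c_0$,

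$$\begin{aligned}
H_{t'}(\theta,\pi)+\nu H_{t'}(\theta^{t'},\pi)\le{}&H_t(\theta,\pi)+\nu H_t(\theta,\pi^{t'})\\
&-\nu\Big(\frac{M_{t'}}4-2R_t-R_{t'}+\frac\nu{8\eta}\|\theta-\theta^t\|^2\Big).
\end{aligned}$$

Define

$$\bar\theta^0=\theta^0,\qquad\bar\theta^{t'}=\frac{\bar\theta^t+\nu\theta^{t'}}{1+\nu},\qquad V_t=\max_\pi H_t(\bar\theta^t,\pi).$$

Put $\theta=\bar\theta^t$. The function $H_{t'}(\cdot,\pi)$ is convex because $\nu/\eta\ge L$. So the left side is at least $(1+\nu)H_{t'}(\bar\theta^{t'},\pi)$. Maximizing over $\pi$ yields

$$(1+\nu)(V_{t'}-V_t)\le-\nu\Big(\frac{M_{t'}}4-2R_t-R_{t'}+\frac\nu{8\eta}\|\bar\theta^t-\theta^t\|^2\Big).$$

We have $V_0\le3\Delta$, and $V_T\ge-\Delta-\nu R_T$ by (16). Summing and absorbing the terms $R_t$ gives

$$\nu\sum_{t\ge1}M_t+\frac{\nu^2}\eta\sum_t\|\theta^t-\bar\theta^t\|^2\lesssim\Delta.$$

Since $1/(1+\nu)=1-\rho/2$, we have $\theta^t-\bar\theta^t=(1-\rho/2)(Q^{-1}u)^t$. Both claims follow. ∎

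**Lemma 8.** Under (B), $\sum_t\|u^t\|^2\lesssim\eta\Delta$.

*Proof.* Let $n=(1-\rho)/\rho$, so that $\eta\kappa L/n\le2c_0$. Define

$$\mathcal E_t=h(\theta^t,\pi^t)+\frac n{2\eta}\|u^t\|^2-\langle\dot g^t,u^t\rangle,\qquad M_t=\frac{\|u^t\|^2}\eta+\frac n{2\eta}\|\dot u^t\|^2+\frac\lambda2\|\dot\pi^t\|^2,$$

with $M_t=0$ for $t\le0$. With $t'=t+1$, equation (14) reads

$$u^{t'}+n\dot u^{t'}=-\eta(g^{t'}-\dot g^{t'}+\dot g^t+y^t).$$

Take its inner product with $u^{t'}/\eta$. Combine the result with (13), Pinsker's inequality and

$$h(\theta^{t'},\pi^{t'})-h(\theta^t,\pi^{t'})\le\langle g^{t'},u^{t'}\rangle+\tfrac L2\|u^{t'}\|^2.$$

This gives

$$\mathcal E_{t'}-\mathcal E_t\le-M_{t'}+\tfrac L2\|u^{t'}\|^2-\langle y^t,u^{t'}\rangle-\langle\dot g^t,\dot u^{t'}\rangle+\langle p^t-z^t,\dot\pi^{t'}\rangle.$$

Because $\delta=1$, we have $p^t-z^t=p^t-2p^{t-1}+p^{t-2}$. For $t\ge2$ its norm is at most

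$$K\|\dot u^t\|+L\|u^{t-1}\|^2\le I_t:=K\|\dot u^t\|+3\eta LK\|u^{t-1}\|.$$

For $t=0,1$ its norm is at most $I_t+\Delta$. By Young's inequality, the last two inner products total at most

$$\tfrac12M_{t'}+\frac\eta n\|\dot g^t\|^2+\frac{I_t^2}\lambda+2\Delta\,\mathbf 1_{t\le1}.$$

By (10) and (11), for $t\ge1$,

$$\frac\eta n\|\dot g^t\|^2+\frac{I_t^2}\lambda\le Cc_0(M_t+M_{t-1}).$$

For $t=0$ this expression is $\lesssim\Delta$, by (12). Therefore

$$\mathcal E_{t'}-\mathcal E_t\le-\tfrac12M_{t'}+Cc_0(M_{t'}+M_t+M_{t-1})+C\Delta\,\mathbf 1_{t\le1}.$$

We have $\mathcal E_0\le\Delta$. For $T\ge2$, (13) and Young's inequality give

$$\mathcal E_T\ge\Phi(\theta^T)-\frac{I_T^2}{2\lambda}-\frac\eta{2n}\|\dot g^T\|^2\ge-\Delta-Cc_0(M_T+M_{T-1}).$$

Summing proves $\sum_tM_t\lesssim\Delta$. ∎

For a family of matrix filters $\Psi_k=\sum_j\Psi_{k,j}B^j$, write

$$\|\Psi\|_*=\sum_j\sup_k\|\Psi_{k,j}\|.$$

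This norm is submultiplicative. Direct expansion gives

$$\|N^{-1}\|_*=1,\qquad\|Q_\rho^{-1}\|_*=1/\rho,\qquad\|Q/Q_\rho\|_*\le2,\qquad\|Q_\rho/Q\|_*\le2.$$

**Lemma 9.** Let $\Omega$ range over symmetric matrices with spectrum in $[0,\sqrt{c_0}]$. Put

$$P=Q^2+\Omega^2B^2N^2,\qquad\mathcal K=\Omega^2B^2N^2P^{-1}.$$

The coefficients of $P^{-1}$ decay geometrically, uniformly in $\Omega$, and

$$\|QP^{-1}\|_*\lesssim\rho^{-1},\qquad\|\mathcal K\|_*\lesssim\rho^{-1/2},\qquad\|\mathcal KQ_\rho^{-1}\|_*\lesssim\rho^{-1}.$$

*Proof.* By diagonalization, it suffices to bound each coefficient uniformly over scalars $\omega\in[0,\sqrt{c_0}]$. Factor $P=P_+P_-$ with $P_\pm=Q\pm i\omega BN$. Then $P_+=(1-\zeta_1B)(1-\zeta_2B)$, where $\zeta_1,\zeta_2$ solve

$$\zeta^2-(1-\rho/2-2i\omega)\zeta-i\omega=0.$$

At $\rho=\omega=0$ the roots are $1$ and $0$. They are simple, hence analytic nearby. From $\zeta_1=1-\rho/2-i\omega(2-1/\zeta_1)$ we obtain

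$$\begin{aligned}
\zeta_1&=1-\rho/2-i\omega-\omega^2+O(\rho\omega+\omega^3),\\
|\zeta_1|^2&=1-\rho-\omega^2+O(\rho^2+\rho\omega+\omega^3),
\end{aligned}$$

with absolute constants. For small $c_0$, both roots have modulus at most $e^{-(\rho+\omega^2)/4}$, and $|\zeta_1-\zeta_2|\ge1/2$.

The $j$-th coefficient of $P_+^{-1}$ is $(\zeta_1^{j+1}-\zeta_2^{j+1})/(\zeta_1-\zeta_2)$, so its modulus is $\lesssim e^{-(\rho+\omega^2)j/4}$. The coefficients of $P_-^{-1}$ are the complex conjugates. This proves the geometric decay. Now use the identities

$$\frac QP=\frac{P_+^{-1}+P_-^{-1}}2,\qquad\mathcal K=\frac{\omega BN}{2i}\big(P_-^{-1}-P_+^{-1}\big),\qquad\frac{\mathcal K}{Q_\rho}=\frac1{Q_\rho}-\frac Q{Q_\rho}\cdot\frac QP.$$

The first and third give the two bounds of order $\rho^{-1}$. The second bounds the $j$-th coefficient of $\mathcal K$ by

$$C\omega e^{-(\rho+\omega^2)j/4}\lesssim\frac{e^{-\rho j/4}}{\sqrt{j+1}}.$$

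The sum over $j$ is $\lesssim\rho^{-1/2}$. ∎

### B.3 Main theorem

*Proof of Theorem 3.* We linearize the past of the trajectory around each time $k$, and show that the errors have bounded sum.

**Step 1: negligible errors.** Call a family $(e_k^t)_{0\le t\le k}$ *negligible* if

$$\sum_{k\ge j}\|e_k^{k-j}\|\le C'(1+j)\qquad\text{for all }j\ge0.$$

Write $\approx$ for equality up to a negligible family. We use three facts.

- A sequence whose norms sum to at most $C'$ is negligible.
- Suppose $\|e_k^t\|\le a_t\sum_{i=t}^kb_i$, where $\sum_t(a_t^2+b_t^2)\le C'$. Then $e$ is negligible, by Cauchy–Schwarz.
- Negligibility is preserved by $k$-dependent filters whose coefficients decay geometrically, uniformly in $k$.

Put $|x|_T=\sum_{t<T}\|x^t\|$. If two sequences satisfy $x'\approx\Psi_kx$, then evaluating at $t=k$ and summing over $k<T$ gives

$$|x'|_T\le\|\Psi\|_*\,|x|_T+C'.\tag{17}$$

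The same holds for a sum of such terms.

**Step 2: linearization.** The weight update gives the exact identities

$$\dot z=\delta BNQ_\delta^{-1}\dot p,\qquad p-z=(1-\delta B)Q_\delta^{-1}\dot p.$$

By Lemmas 7 and 8 and (11), the sequences $u$, $\dot p$, $\dot z$ and $p-z$ have sums of squared norms at most $C'$.

Also $\|m^t\|\le2\|u^{t+1}\|/\eta$, so

$$\sum_t\|v^t\|_1\le\sum_t\|\hat g^t\|^2\le C'.$$

Cauchy–Schwarz in (14) then gives $\sum_t\|y^t\|\le C'$.

Let $J_k$ be the Jacobian of $F$ at $\theta^k$, and set $\Sigma_k=\nabla^2S(z^k)$ and $A_k=J_k^\top\Sigma_kJ_k$. The matrix $\lambda A_k$ is a covariance of gradients, so $0\preceq A_k\preceq\kappa LI$. Define

$$d^t=\nabla\Phi(\theta^t)-g^t=J_t^\top\big(\nabla S(p^t)-\nabla S(z^t)\big).$$

Let $r^0=0$ and $r^t=(J_t-J_{t-1})^\top\pi^{t-1}$ for $t\ge1$. Then $\|r^t\|\le L\|u^t\|$, and $\dot g^t=r^t+J_t^\top\dot\pi^t$ for $t\ge1$.

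The third derivative of $S$ is $\lambda^{-2}$ times a third central moment. As a trilinear form on $\ell_\infty$ it has norm at most $8/\lambda^2$, whatever $c$ is. Taylor's formula therefore gives

$$\dot p\approx J_ku,\qquad\dot g\approx r+J_k^\top\Sigma_k\dot z,\qquad d\approx J_k^\top\Sigma_k(p-z).$$

Indeed, put $b_t=\|u^t\|+\|\dot z^t\|+\|p^t-z^t\|$. For $1\le t\le k$, each of the three errors is at most $C'b_t\sum_{i=t}^kb_i$. At $t=0$, each is at most $C'$.

Combining these relations with (14), we obtain

$$(1-B)g\approx r+\delta BNQ_\delta^{-1}A_ku,\tag{18}$$

$$(1-\beta B)u\approx-\eta(1-\beta)BNg,\tag{19}$$

$$d\approx(1-\delta B)Q_\delta^{-1}A_ku.\tag{20}$$

Both tunings satisfy $Q_\delta(1-\beta B)=Q_\rho$ and $\delta(1-\beta)=\rho$. Also $(1-B)Q_\rho=Q^2-\rho^2B^2/4$. Apply $(1-B)Q_\delta$ to (19) and substitute (18):

$$Pu\approx-\eta(1-\beta)BNQ_\delta\,r+\frac{\rho^2}4B^2u,\qquad\Omega^2=\eta\rho A_k\preceq c_0I.\tag{21}$$

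Lemma 9 applies to this $P$.

**Step 3: tuning (A).** Here $\beta=0$ and $Q_\delta=Q_\rho$. Equation (21) gives

$$u\approx QP^{-1}\Big[-\eta BN\frac{Q_\rho}Q\,r+\frac{\rho^2}4B^2Q^{-1}u\Big].$$

By (17) and Lemma 9,

$$|u|_T\le C\frac{\eta L}\rho|u|_T+C\rho\,|Q^{-1}u|_T+C'.$$

The first term on the right is absorbed, by (10). Lemma 7 and Cauchy–Schwarz then give

$$|u|_T\lesssim\sqrt{T\eta\Delta}+C'.\tag{22}$$

Equation (19) gives $|Bg|_T\lesssim|u|_T/\eta+C'$.

To bound $d$, note that $B^2N^2A_k=\mathcal KP/(\eta\rho)$. Hence (20) and (21) yield

$$B^2N^2d\approx(1-\rho B)\Big[-\frac1\rho BN\mathcal K\,r+\frac\rho{4\eta}B^2\mathcal KQ_\rho^{-1}u\Big].$$

By Lemma 9,

$$|B^2d|_T\lesssim\big(L\rho^{-3/2}+\eta^{-1}\big)|u|_T+C'\lesssim|u|_T/\eta+C'.$$

The last step uses $\eta L=c_0\rho^{3/2}$, which holds because $\rho=\kappa^{-2/5}$.

**Step 4: tuning (B).** Lemma 8 gives (22) directly. Here $Q_\delta=1$ and $1-\beta=\rho$. Applying $QP^{-1}$ to (21) gives

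$$|Qu|_T\lesssim(\eta L+\rho)|u|_T+C'\lesssim\rho|u|_T+C'.$$

The filters $1-B$ and $1-\beta B$ differ from $Q$ by $\mp\rho B/2$. So the same bound holds for $(1-B)u$ and $(1-\beta B)u$. Equations (19), (20) and (10) now give

$$|Bg|_T+|d|_T\lesssim(\eta^{-1}+\kappa L\rho)|u|_T+C'\lesssim|u|_T/\eta+C'.$$

**Step 5: conclusion.** We have $\nabla\Phi(\theta^t)=g^t+d^t$. Under either tuning, the bounds above with $T+2$ in place of $T$ give

$$\sum_{t<T}\|\nabla\Phi(\theta^t)\|\lesssim\sqrt{T\Delta/\eta}+C'.$$

Divide by $T$ and substitute $\eta=c_0/(\kappa\rho L)$. ∎
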